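# MONOTONICITY AND DIRECTION OF CONVERGENCE OF THE POWER PENALTY APPROACH TO DISCRETE DOUBLE OBSTACLE PROBLEMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. With two obstacles, the power penalty approximation with exponent $1/k$ need not be monotone in the penalty parameter. We ask how large the parameter must be for monotonicity to return, and whether its direction can be predicted. Throughout, the system matrix is an irreducibly diagonally dominant M-matrix of order $N$, and $k>0$ is fixed. For bounded integer data, the threshold is at most $2^{O(N\log N)}$ when $k=1$. For every other $k$ it can be $2^{2^{\Omega(N)}}$, and this order is sharp for rational $k$. For integer data, deciding whether a component converges from above takes polynomial time when $k=1$, and is polynomial-time Turing equivalent to PosSLP for every other rational $k$. The proof yields an algorithm for the penalty equation that reduces an initial error bound by a factor $\varepsilon$ in $O(N^4\log\log(1/\varepsilon))$ exact arithmetic operations and power evaluations, uniformly in the data and the penalty parameter.

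## 1. Introduction.

Let $A$ be an $N\times N$ matrix and let $b,f,g\in\mathbb R^N$ with $f<g$. We are concerned with approximations to the following problem, in which all operations act componentwise.

**Problem 1.** *Find $x^*\in\mathbb R^N$ satisfying*
$$\max\{\min\{Ax^*-b,\;x^*-f\},\;x^*-g\}=0.$$

Zhang, Yang and Wang [18] penalize both obstacles by terms of the form $\lambda(\text{violation})^{1/k}$ and prove that the resulting solution $x_\lambda$ satisfies $x_\lambda-x^*=O(\lambda^{-k})$. With one obstacle and an M-matrix, all components of the penalized solution move monotonically in one known direction; see, for example, [16]. Remark 1 of [18] points out that this fails for two obstacles, and Table 1 there shows one component increasing while another decreases.

Each of those two components still appears to be monotone. This suggests two questions, which we have not found in the literature. From which value of $\lambda$ onward is a component monotone? Can one tell from the data on which side of its limit it ends up?

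Both answers separate the linear penalty from every other power. Let $\Lambda_i$ be the threshold beyond which $(x_\lambda)_i$ is monotone. For fixed $k>0$, under assumption (A) below, we prove the following.

- For integer data of $\tau$ bits, $\log\Lambda_i=O(N(\tau+\log N))$ if $k=1$, and $\log\Lambda_i\le\tau2^{O(N)}$ if $k$ is rational (Theorem 3.1).
- For every $k\ne1$, a component can cross its limit $2^{\Omega(N)}$ times after $\lambda=2^{2^{\Omega(N)}}$. This happens with symmetric $A$, bounded integer data and strict complementarity (Theorem 3.3).
- Deciding whether a component converges from above takes polynomial time if $k=1$. It is PosSLP-hard for every $k\ne1$, and Turing equivalent to PosSLP for rational $k\neq1$ (Theorem 4.3).

PosSLP asks whether the integer computed from $1$ by a given straight-line program with operations $+,-,\times$ is positive [1]. It lies in the counting hierarchy [1, 14] and is not known to be in NP. Conditional evidence of its hardness is given in [4].

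Solution paths with exponentially many pieces are known for parametric quadratic programs [9, 13], where they come from changes of the active set. In Theorem 3.3 the set of violated constraints stays fixed during all the oscillations. The closest complexity results concern monotone polynomial systems [6, 7] and discounted concurrent stochastic games [19]. Products of unknowns occur directly in those problems, whereas here the only nonlinearity is a prescribed diagonal power.

Several of our tools come from earlier work. We simulate circuits level by level as in [7], and obtain products from a second order Taylor term at a very small scale as in [15]. We remove signs from a matrix by Gremban's doubling [10]. As in [6], the reduction to PosSLP combines a root separation bound with a rapidly convergent algorithm.

For that reduction, a cost proportional to $\log(1/\varepsilon)$, as for the related separable problems in [8, 11], is not enough. Theorem 4.2 gives a cost proportional to $\log\log(1/\varepsilon)$, without symmetry, smoothing or any dependence on conditioning. The algorithm uses piecewise linear approximations, like [11]. Its analysis shares with [17] the idea that only a few scales are difficult.

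Section 2 introduces the penalty equation and a comparison lemma. Section 3 bounds the threshold from both sides. Section 4 presents the algorithm and the complexity classification. Section 5 gives an explicit example for the five-point Laplacian, and Section 6 concludes.

We work under the hypothesis of [18]:

**(A):** $A$ is irreducible, its off-diagonal entries are nonpositive, and its row sums are nonnegative and not all zero.

Then $(A+D)^{-1}\ge0$ for every diagonal $D\ge0$, and Problem 1 has a unique solution [3]. We write $\|\cdot\|$ for the maximum norm and $\log$ for the binary logarithm. The constants $C$ and $c$, and those implicit in $O(\cdot)$, depend only on $k$.

## 2. Penalty approach.

For $\lambda\ge1$ put
$$\phi_i(s)=\lambda[s-g_i]_+^{1/k}-\lambda[f_i-s]_+^{1/k},\qquad t=\lambda^{-k},$$
where $[s]_+=\max\{s,0\}$, and let $\phi(x)=(\phi_i(x_i))_i$.

**Problem 2.** *Find $x_\lambda\in\mathbb R^N$ satisfying $Ax_\lambda-b+\phi(x_\lambda)=0$.*

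We use the following form of the discrete maximum principle.

**Lemma 2.1.** *Let $\psi_1,\dots,\psi_N$ be nondecreasing, let $Ax-b+\psi(x)=0$, and let $\eta\ge0$. If*
$$\psi_i(z_i-\eta)\le(b-Az)_i\le\psi_i(z_i+\eta)\quad\text{for all }i,$$
*then $\|z-x\|\le\eta$.*

*Proof.* Put $w=z-x$ and suppose that $M=\max_iw_i>\eta$. If $w_i=M$, then $(b-Az)_i\ge\psi_i(x_i)=(b-Ax)_i$, so
$$0\ge(Aw)_i=M\sum_ja_{ij}+\sum_{j\ne i}|a_{ij}|(M-w_j).$$
Hence row $i$ has sum zero, and $w_j=M$ whenever $a_{ij}\ne0$. By irreducibility all row sums vanish, contrary to (A). The same argument applies to $-w$. □

**Proposition 1.** *Let $y^0=A^{-1}b$ and $\delta_0=\max_i\operatorname{dist}(y_i^0,[f_i,g_i])$. Problem 2 has a unique solution. It is continuous in $\lambda$ and satisfies*
$$\|x_\lambda-y^0\|\le\delta_0,\qquad \|x_\lambda-x^*\|\le t\,\|b-Ax^*\|^k.\tag{1}$$

*Proof.* Let $\psi_i$ be the continuous function that equals $\phi_i$ on $[y_i^0-\delta_0,y_i^0+\delta_0]$ and is constant on either side. By Brouwer's theorem, the bounded map $x\mapsto A^{-1}(b-\psi(x))$ has a fixed point. Lemma 2.1 with $z=y^0$ shows that this point is within $\delta_0$ of $y^0$, so it solves Problem 2.

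Uniqueness is the case $\eta=0$ of the lemma, and continuity follows from uniqueness and boundedness. Finally, $f\le x^*\le g$, and $(b-Ax^*)_i$ can be positive only if $x_i^*=g_i$ and negative only if $x_i^*=f_i$. The lemma therefore applies with $\psi=\phi$, $z=x^*$ and $\eta=t\|b-Ax^*\|^k$. □

This recovers the solvability and the rate of [18] in the form needed below. We define $\Lambda_i$ as the least $\Lambda\ge1$ such that $(x_\lambda)_i$ is strictly increasing, strictly decreasing or constant on $[\Lambda,\infty)$. If there is no such $\Lambda$, we put $\Lambda_i=\infty$.

## 3. Monotonicity analysis.

### 3.1. Eventual monotonicity.

We need the following case of effective quantifier elimination [2, Theorem 14.16]. Suppose that $S\subset\mathbb R$ is defined by a formula with one block of $n$ quantified variables, whose polynomials have degree at most $d\ge 2$ and integer coefficients of at most $\tau$ bits. Then $S$ has a quantifier-free description by integer polynomials with coefficients of $\tau d^{O(n)}$ bits. By Cauchy's root bound, every nonzero boundary point $s$ of $S$ satisfies
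$$\bigl|\log|s|\bigr|\le\tau d^{O(n)}.\tag{2}$$

**Theorem 3.1.** *Let $k>0$ be rational, and let the entries of $A,b,f,g$ be integers of at most $\tau$ bits. Then $\log\Lambda_i\le\tau2^{CN}$ for every $i$. If $k=1$, then $\log\Lambda_i\le CN(\tau+\log N)$.*

*Proof.* Write $k=k_1/k_2$ with positive integers $k_1,k_2$, and introduce the variables $r=b-Ax$. The equation $r_j=\phi_j(x_j)$ says that one of the following holds:

- $f_j\le x_j\le g_j$ and $r_j=0$;
- $x_j>g_j$, $r_j>0$ and $r_j^{k_1}=\lambda^{k_1}(x_j-g_j)^{k_2}$;
- $x_j<f_j$, $r_j<0$ and $(-r_j)^{k_1}=\lambda^{k_1}(f_j-x_j)^{k_2}$.

Thus $x_\lambda$ is semialgebraic in $\lambda$. A semialgebraic function is eventually constant or strictly monotone [5, Chapter 3], so $\Lambda_i<\infty$. Each of the three alternatives defining $\Lambda_i$ is a universal statement about two parameter values and their solutions. Hence $[\Lambda_i,\infty)$ is defined with one block of $O(N)$ variables and bounded degree, and (2) gives the first bound.

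Let $k=1$. A *pattern* specifies, for each $j$, which of the three cases above holds. For a given pattern the equation reads $(A+\lambda D)x=b+\lambda v$, where $D$ is a diagonal $0$–$1$ matrix and $v_j\in\{0,f_j,g_j\}$. By Cramer's rule its solution is $x_j=P_j(\lambda)/Q(\lambda)$. These polynomials have degree at most $N$ and integer coefficients of $O(N(\tau+\log N))$ bits, and $Q$ has no positive root.

Choose $R\ge1$ beyond the real roots of all nonzero polynomials among
$$P_j-f_jQ,\qquad P_j-g_jQ,\qquad P_j'Q-P_jQ',$$
over all $j$ and all patterns. Cauchy's bound allows $\log R=O(N(\tau+\log N))$. The rational solution belonging to the pattern of $x_R$ keeps this pattern for $\lambda\ge R$, so it equals $x_\lambda$ there. The derivative of each of its components either vanishes identically or has no zero in $[R,\infty)$. Hence $\Lambda_i\le R$. □

### 3.2. Late oscillations.

We now show that, for $k\ne1$, the sign of an error component can follow a polynomial computed by a circuit.

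A *circuit* of depth $m\ge1$ consists of disjoint nonempty levels of variables $V_0=\{o\},V_1,\dots,V_m$. Each $w\in V_\ell$ with $\ell\ge1$ has one or two *gates* $(p,q,w,\sigma)$, where $p,q\in V_{\ell-1}$ may coincide and $\sigma=\pm1$. Every variable may occur at most ten times in gates, counted with multiplicity. Some variables other than $o$ may be *marked*.

For $\mu\in[0,1]$ define
$$P_o=1,\qquad P_w=\rho_w\sum_{(p,q,w,\sigma)}\sigma P_pP_q,$$
where $\rho_w=1-\mu$ if $w$ is marked and $\rho_w=1$ otherwise. The *output* is $P(\mu)=P_{w^*}$ for a chosen $w^*\in V_m$. The *size* is the number of variables.

We call an instance of Problem 1 *regular* if it satisfies (A) and has the following properties:

- $A$ is symmetric and strictly diagonally dominant, with diagonal entries $50$ and other entries in $\{0,-1,-2\}$.
- The entries of $b,f,g$ lie in $\{0,\pm1\}$.
- The solution is $x^*=0$, and $(Ax^*-b)_j\ne0$ wherever it touches an obstacle.

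**Lemma 3.2.** *Let $k>0$, $k\ne1$. There are $\lambda_0\ge1$ and a continuous function $\mu:[\lambda_0,\infty)\to(0,1)$, both depending only on $k$, with $\mu(\lambda)\sim\frac{2k}{25}\lambda^{-k}$ and the following property. From a circuit of size $n$ one can construct in polynomial time a regular instance with $n\le N\le300n$, and an index $i$, such that*
$$(x_\lambda)_i=\gamma(\lambda)\bigl(P(\mu(\lambda))+E(\lambda)\bigr),\qquad\gamma(\lambda)>0,\quad|E(\lambda)|\le\tfrac14,\tag{3}$$
*for all $\lambda\ge\lambda_0$. For these $\lambda$, the constraints violated by $x_\lambda$ are exactly those active at $x^*$.*

*Proof.* **Step 1: the instance.** Put $m'=2m+2$. Add levels $V_\ell=\{o_\ell\}$ for $-m'\le\ell<0$, put $o_0=o$, and add the squaring gates $(o_{\ell-1},o_{\ell-1},o_\ell,1)$ for $-m'<\ell\le0$. There are now at most $3n$ variables.

Let $e_w$ be the unit vector of a variable $w$. Form a matrix $B$ whose rows $a_j$ are the following:

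1. The single row $e_{o_{-m'}}$.
2. For each gate, the four rows $\alpha e_p+\beta e_q+\sigma\alpha\beta e_w$ with $\alpha,\beta\in\{\pm1\}$.
3. For each $w$, copies of the quadruple $e_w,e_w,-e_w,-e_w$. We take enough copies that their number, plus the number of occurrences of $w$ in gates, equals $\nu_w$. Here $\nu_w=11$ if $w$ is marked and $\nu_w=12$ otherwise.

The absolute row sums of $B$ are at most $3$, and its absolute column sums are at most $49$. Split it into positive and negative parts, $B=B_+-B_-$, and put
$$G=\begin{pmatrix}B_+&B_-\\B_-&B_+\end{pmatrix},\qquad A=\begin{pmatrix}50I&-G^\top\\-G&50I\end{pmatrix}.$$
Thus each variable $w$ has two nodes $w^\pm$, each row $j$ has two nodes $j^\pm$, and $n\le N\le300n$. The remaining data are:

| node | $b$ | $[f,g]$ |
|---|---|---|
| $w^\pm$ | $0$ | $[-1,1]$ |
| $j^+$ | $1$ | $[-1,0]$ |
| $j^-$ | $-1$ | $[0,1]$ |

The rows $\pm(e_p+e_q)+\sigma e_w$ of a gate connect all of $p^\pm,q^\pm,w^\pm$ in the graph of $A$. Every variable is linked to $o$ through gates, and $B$ has no zero row. Hence $A$ is irreducible. Substitution shows that $x^*=0$ and that the instance is regular.

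**Step 2: the reduced equation.** From now on $t$ is small, in terms of $k$ only. This determines $\lambda_0$. By (1), $\|x_\lambda\|\le t$.

Problem 2 is invariant under exchanging the superscripts $\pm$ and changing all signs. By uniqueness, its solution has values $\pm u_w$ at $w^\pm$ and $\pm\xi_j$ at $j^\pm$. There is no penalty at $w^\pm$, so $50u=B^\top\xi$. The residual at $j^+$ is $1+a_j\cdot u-50\xi_j=1+O(t)>0$. Therefore
$$\xi_j=t(1+a_j\cdot u-50\xi_j)^k>0,$$
which proves the last assertion of the lemma.

Let $H(t,s)$ be the analytic solution of $H=(1+s-50tH)^k$ near $(t,s,H)=(0,0,1)$, given by the implicit function theorem. Then $\xi_j=tH(t,a_j\cdot u)$, and so
$$50u=t\sum_ja_j\,H(t,a_j\cdot u).\tag{4}$$
Since $H(0,s)=(1+s)^k$, we have
$$H(t,s)=H_0+H_1s+\tfrac12H_2s^2+O(|s|^3),$$
where $H_0=1+O(t)$, $H_1=k+O(t)$ and $H_2=k(k-1)+O(t)$ depend only on $t$ and $k$.

**Step 3: each gate multiplies.** The four rows of a gate satisfy $\sum a=0$ and
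$$\sum a\,(a\cdot u)=4(u_pe_p+u_qe_q+u_we_w),$$
$$\sum a\,(a\cdot u)^2=8\sigma(u_qu_we_p+u_pu_we_q+u_pu_qe_w).$$
These identities also hold when $p=q$. For a quadruple, the corresponding three sums are $0$, $4u_we_w$ and $0$.

Let $M_\ell$ be the maximum of $|u_w|$ over all levels from $\ell$ onward, with $M_{m+1}=0$. For $w\in V_\ell$ with $\ell>-m'$, equation (4) becomes
$$(50-4\nu_wtH_1)\,u_w=4tH_2\sum_{(p,q,w,\sigma)}\sigma u_pu_q+t\,O(M_\ell M_{\ell+1}+M_{\ell-1}^3).\tag{5}$$
Applying (5) on all levels from $\ell$ onward gives $M_\ell\le CtM_{\ell-1}^2\le M_{\ell-1}^2$. Consequently $M_\ell$ is attained on $V_\ell$, and the remainder in (5) is $t\,O(M_{\ell-1}^3)$.

Put
$$\theta=\frac{4tH_2}{50-48tH_1},\qquad\mu=\frac{4tH_1}{50-44tH_1}.$$
Then $\mu$ has the stated properties, and $4tH_2/(50-4\nu_wtH_1)=\theta\rho_w$. Because $k\ne1$, the number $H_2$ is bounded away from zero. Hence $0<|\theta|\le1$, and
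$$\Bigl|u_w-\theta\rho_w\sum_{(p,q,w,\sigma)}\sigma u_pu_q\Bigr|\le C_1|\theta|M_{\ell-1}^3\tag{6}$$
for a constant $C_1\ge1$. We also require $C_1t\le1/2$.

**Step 4: propagation of errors.** Since $\sum_ja_j=e_{o_{-m'}}$, equation (4) gives $50u_{o_{-m'}}=t(1+O(t))\ne0$. Applying (6) along the squaring gates shows that $\epsilon_0:=u_o$ is nonzero. Moreover $|\epsilon_0|\le t^{2^{m'}}$, so $C_1|\epsilon_0|\le2^{-2^{m'}}$.

Define $\epsilon_\ell=\theta\epsilon_{\ell-1}^2$, so that $0<|\epsilon_\ell|\le|\epsilon_0|$. Put
$$E_\ell=\max_{w\in V_\ell}|u_w/\epsilon_\ell-P_w|,\qquad Z=2^{2^m}\ge4.$$
Then $E_0=0$, and $|P_w|\le2^{2^\ell-1}\le Z/2$ on $V_\ell$. As long as $E_{\ell-1}\le1$, we have $M_{\ell-1}\le Z|\epsilon_{\ell-1}|$, and (6) gives
$$E_\ell\le4ZE_{\ell-1}+C_1|\epsilon_0|Z^3.$$
Since $2^{m'}\ge(2m+4)2^m$, induction yields
$$E_\ell\le C_1|\epsilon_0|Z^3(4Z)^\ell\le2^{-2^{m'}}Z^{2m+3}\le Z^{-1}\le\tfrac14\qquad(\ell\le m).$$
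Finally, $\epsilon_m$ has the sign of $k-1$. Take $i=(w^*)^+$ if $k>1$ and $i=(w^*)^-$ if $k<1$. Then (3) holds with $\gamma=|\epsilon_m|$. □

**Theorem 3.3.** *Let $k>0$, $k\ne1$. There are $c>0$ and regular instances of arbitrarily large order $N$ in which a component of $x_\lambda-x^*$ changes sign at least $2^{cN}$ times in the range $\lambda\ge2^{2^{cN}}$. The set of violated constraints is constant in this range. In particular, this component has $\Lambda_i\ge2^{2^{cN}}$.*

*Proof.* Let $K=2^{2^m}$ and $S(y)=y^2-2$, and let
$$P(\mu)=S^{\circ m}(2-K\mu),$$
where $S^{\circ m}$ is the $m$th iterate. This is the output of a circuit of depth $2m+2$ with at most four variables per level:

- Level 1 holds $1$, $2$ and a marked variable with value $1-\mu$.
- The next $m$ levels form $\mu$ and obtain $K$ by squaring.
- One more level forms $2-K\mu$, and the last $m$ levels apply $S$.

Values are carried to the next level by multiplying by $1$, and no variable occurs more than eight times. Lemma 3.2 gives an instance with $m\le N=O(m)$.

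Since $S(2\cos\omega)=2\cos2\omega$, we have $P(\mu_j)=2(-1)^j$ at the increasing sequence
$$\mu_j=\frac{2-2\cos(j\pi2^{-m})}{K}\in(0,4/K],\qquad j=1,\dots,2^m.$$
For large $m$, the intermediate value theorem gives a decreasing sequence $\lambda_j\ge\lambda_0$ with $\mu(\lambda_j)=\mu_j$. The asymptotics of $\mu$ imply $\lambda_j^k\ge K/C$. By (3), $(x_{\lambda_j})_i$ has sign $(-1)^j$, which gives $2^m-1$ sign changes. The bound on $\Lambda_i$ follows because a monotone function cannot cross its limit. □

**Remark 1.** For $k=1$, the proof of Theorem 3.1 shows that a component crosses its limit at most $N$ times while the pattern stays fixed. The oscillations in Theorem 3.3 have extremely small amplitude and are consistent with (1). They affect only whether $(x_\lambda)_i$ is an upper or a lower bound for $x_i^*$.

## 4. Solution of the penalty equation.

### 4.1. An adaptive interpolation method.

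In this subsection $k>0$ is any fixed real number. An *operation* is an exact arithmetic operation, a comparison, or an evaluation of $s\mapsto s^{1/k}$. Piecewise linear equations can be solved by a monotone version of Katzenelson's method [12].

**Lemma 4.1.** *Let each $\psi_i$ be bounded, continuous, nondecreasing and piecewise linear, with $O(1)$ knots. Then $Az-b+\psi(z)=0$ can be solved exactly in $O(N^3)$ arithmetic operations and comparisons. For rational data this takes polynomial time.*

*Proof.* Let $F(z)=Az-b+\psi(z)$. Start from $z^0=A^{-1}(b-\max\psi)$, with the maximum taken componentwise, so that $F(z^0)\le0$.

At a point with $F(z)\le0$, let $D$ be the diagonal matrix of right slopes of $\psi$, and put $v=-(A+D)^{-1}F(z)\ge0$. Increase $\vartheta$ from $0$ until it equals $1$ or a coordinate of $z+\vartheta v$ reaches its next knot. On this segment $F(z+\vartheta v)=(1-\vartheta)F(z)$. We therefore either reach the solution or can repeat the step.

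No coordinate decreases, so there are $O(N)$ steps and $O(N)$ rank-one updates of $(A+D)^{-1}$, each costing $O(N^2)$. Every intermediate iterate is determined by a linear system in the original data: $F(z)$ is a multiple of $F(z^0)$ on a given linear piece, and one coordinate equals a knot. Its bit length is thus polynomial. □

A *cell* is a closed interval between consecutive knots.

**Algorithm 1.** The input includes an integer $L\ge1$.

**Step 1.** Put $y=y^0$, $\ell=0$ and $h=1$. If $\delta_0=0$, return $y$.

**Step 2.** Put $\delta=2^{-\ell}\delta_0$ and $\eta=2^{-h}\delta$. For each $i$ choose at most $50$ knots, including $f_i$ and $g_i$, so that

- $[f_i-\eta,f_i]$ and $[g_i,g_i+\eta]$ are covered by cells of length at most $\eta/2$;
- $[y_i-2\delta,y_i+2\delta]$ is covered by cells of length at most $\delta/4$.

Three uniform grids suffice. Let $\psi_i$ interpolate $\phi_i$ linearly between the knots and be constant beyond them.

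**Step 3.** Solve $Az-b+\psi(z)=0$ by Lemma 4.1, and test whether
$$\phi_i(z_i-\eta)\le(b-Az)_i\le\phi_i(z_i+\eta)\quad\text{for all }i.\tag{7}$$

**Step 4.** If (7) holds, replace $(y,\ell,h)$ by $(z,\ell+h,2h)$. Otherwise replace $h$ by $h/2$. Return $y$ if $\ell\ge L$, and go to Step 2 otherwise.

**Theorem 4.2.** *For all data satisfying (A) and all $\lambda\ge1$, Algorithm 1 returns $y$ with $\|y-x_\lambda\|\le2^{-L}\delta_0$. It uses $O(N\log(1+L))$ iterations and $O(N^4\log(1+L))$ operations, with constants depending only on $k$.*

*Proof.* Write $x=x_\lambda$. By (1), (7) and Lemma 2.1, we always have $\|y-x\|\le2^{-\ell}\delta_0$. It remains to count the iterations.

Put $v_i=\operatorname{dist}(x_i,[f_i,g_i])$. We claim that, for a suitable constant $c\ge1$, the test succeeds if $h=1$ or if
$$\text{every } i\text{ satisfies }\quad v_i\le\eta/2\quad\text{or}\quad v_i\ge2^{h+c}\delta.\tag{8}$$

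Call a cell *good* if all its points $s$ satisfy
$$\phi_i(s-\tfrac\eta2)\le\psi_i(s)\le\phi_i(s+\tfrac\eta2),\qquad\psi_i(s-\tfrac\eta2)\le\phi_i(s)\le\psi_i(s+\tfrac\eta2).\tag{9}$$
By monotonicity, cells inside $[f_i,g_i]$ and cells of length at most $\eta/2$ are good.

Next consider a cell of length at most $\delta/4$, at distance $\rho\ge\delta$ from $[f_i,g_i]$. On this cell,
$$|\phi_i-\psi_i|\le\delta^2\max|\phi_i''|\le\frac{C\delta^2}{\rho}\min\phi_i'.$$
Both functions have the same range on the cell, and both have slope at least $\min\phi_i'$. Thus a value taken by one of them at $s$ is taken by the other within distance $C\delta^2/\rho$ of $s$. The cell is therefore good if $\rho\ge2^{h+1}C\delta$.

Now let $|s-x_i|\le\eta/2$. Then $s$ lies in a cell of length at most $\delta/4$. This cell is good if $h=1$. It is also good if $v_i\ge2^{h+c}\delta$ with $c$ large, because its distance from $[f_i,g_i]$ is at least $v_i-\delta$. If instead $v_i\le\eta/2$, then $s\in[f_i-\eta,g_i+\eta]$, and again $s$ lies in a good cell.

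Under the hypothesis of the claim, (9) thus holds for all such $s$. Its second half at $s=x_i$, together with Lemma 2.1, gives $\|z-x\|\le\eta/2$. Its first half at $s=z_i$ then gives (7). This proves the claim, and shows that $h\ge1$ throughout.

Let $d(s)$ be the distance from $s$ to the set
$$\{0\}\cup\{\log(\delta_0/v_i):v_i>0\},$$
which has at most $N+1$ points. By (8), a failed test implies $d(\ell)\le h+c$. It follows that $d(\ell)\le2h+c$ at the start of every iteration. Indeed, this holds initially and after a failure, while after a success $d(\ell+h)\le3h+c$ and $h$ is doubled.

Each success therefore covers an interval with
$$\int_\ell^{\ell+h}\frac{ds}{1+d(s)}\ge\frac{h}{1+3h+c}\ge\frac1{4+c}.$$
These intervals do not overlap, and all but the last lie in $[0,L]$. Since
$$\int_0^L\frac{ds}{1+d(s)}\le2(N+1)\ln(1+L),$$
there are $O(N\log(1+L))$ successes. As $h\ge1$, there are no more failures than successes. The numbers $2^{-h}$ are obtained by squaring and stored, so each iteration costs $O(N^3)$ operations. □

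### 4.2. The direction of convergence.

**Problem 3.** *Given integer data $A,b,f,g$ satisfying (A) and $f<g$, and an index $i$, decide whether $(x_\lambda)_i>x_i^*$ for all sufficiently large $\lambda$.*

We use the following result of [1]. A problem with binary input that can be decided with polynomially many exact rational arithmetic operations and comparisons can be decided in polynomial time with a PosSLP oracle.

**Theorem 4.3.** *Fix $k>0$.*

1. *If $k=1$, Problem 3 can be decided in polynomial time.*
2. *If $k\ne1$, PosSLP has a polynomial-time many-one reduction to Problem 3, even when the latter is restricted to regular instances.*
3. *If $k$ is rational, Problem 3 can be decided in polynomial time with a PosSLP oracle.*

*Proof.* We begin with part 2. Extend a given program with output $z$ so that it outputs the nonzero integer $2z-1$. Let its successive values be $n_0=1,n_1,\dots,n_m$.

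Build an unmarked circuit whose level $\ell\ge1$ holds a pair of variables with values $(n_j,1)$ for each $j\le\ell$. On level $0$, the variable $o$ plays both roles. An old pair is copied as $(n_j\cdot1,\,1\cdot1)$, using its own unit. The new pair consists of $n_an_b$ or $n_a\cdot1\pm n_b\cdot1$, together with $1\cdot1$. No variable occurs more than ten times, and the size is $O(m^2)$. By Lemma 3.2, $(x_\lambda)_i-x_i^*$ has the sign of $2z-1$ for every $\lambda\ge\lambda_0$. This proves part 2.

For parts 1 and 3, let $\tau$ bound the bit length of the entries. If $\lambda_1\ge\Lambda_i$, the answer to Problem 3 is yes exactly when
$$\Delta:=(x_{\lambda_1})_i-(x_{2\lambda_1})_i>0.$$
For $k=1$, Theorem 3.1 supplies such a $\lambda_1$ of polynomial bit length. The truncated penalty in the proof of Proposition 1 is piecewise linear, so Lemma 4.1 computes $\Delta$ exactly. This proves part 1.

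For $k=k_1/k_2$, Theorem 3.1 allows $\lambda_1=2^{2^m}$ with $m=O(N+\log\tau)$. Defining $\lambda_1$ by $m$ squarings, we describe the set $\{\Delta\}$ by an existential formula of bounded degree in $O(N+m)$ variables. By (2), either $\Delta=0$ or
$$|\Delta|\ge\zeta:=2^{-2^{m_1}},\qquad m_1=O(N+\log\tau).$$
By Cramer's rule, $\delta_0=0$ or $|\log\delta_0|=O(N(\tau+\log N))$. Thus Algorithm 1 with $\log L=O(N+\log\tau)$ computes both solutions to within $\zeta/8$. Comparing the resulting approximation of $\Delta$ with $\zeta/2$ decides the problem.

It remains to avoid power evaluations. Test (7) can be carried out by comparing signs and integer powers. In Step 2, start from the $47$ points
$$f_i-j\eta/4,\quad g_i+j\eta/4\quad(0\le j\le5),\qquad y_i+j\delta/8\quad(|j|\le17).$$
Move each point outside $[f_i,g_i]$ by at most $\eta/8$, to a point $g_i+s^{k_1}$ or $f_i-s^{k_1}$ with rational $s\ge0$. The requirements of Step 2 still hold, and $\phi_i$ has the rational value $\pm\lambda s^{k_2}$ at the new knot.

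If the distance $v$ of the original point from $[f_i,g_i]$ is at most $\eta/8$, take $s=0$. Otherwise, note that $h\le\ell+1$ throughout the algorithm, so $\ell+h\le2L$ in Step 2. Hence $v$ and $\eta$ lie in $[2^{-W},2^W]$ for some $W$ with $\log W=O(N+\log\tau)$. Repeated squaring and binary search on the exponent locate $v^{1/k_1}$ within a factor of two. Then $O(1)$ bisections and $O(\log W)$ Newton steps give a suitable $s$.

The whole computation uses polynomially many rational operations and comparisons, and part 3 follows from [1]. □

## 5. An example.

Late sign changes also occur for the five-point Laplacian with $k=2$, a combination used in the experiments of [18]. They are too small to observe in standard floating-point arithmetic, so we verify them by hand.

**Example 1.** Let $n\ge4$ and $k=2$. On the grid of points $(p,j)\in\{1,2,3\}\times\{0,\dots,n+1\}$, let $A$ have diagonal entries $4$ and entries $-1$ between neighbors. The data are:

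| row $j$ | $b$ | $[f,g]$ for $p=1,2$ | $[f,g]$ for $p=3$ |
|---|---|---|---|
| $0$ | $(-2,-2,-2)$ | $[0,1]$ | $[0,1]$ |
| $1$ | $(2,1,-2)$ | $[-1,0]$ | $[0,1]$ |
| $2,\dots,n$ | $0$ | $[-1,0]$ | $[0,1]$ |
| $n+1$ | $0$ | $[-1,1]$ | $[-1,1]$ |

The solution of Problem 1 is $x^*=0$.

**Proposition 2.** *In Example 1, the component $(x_\lambda)_{2,n+1}$ is negative for $64\le\lambda\le2^{2^{n-1}-1}$ and positive for all sufficiently large $\lambda$.*

*Proof.* Let $\lambda\ge64$, so that $t\le2^{-12}$. Write $x=x_\lambda$ and $r=b-Ax$. By (1), $\|x\|\le4t$, and hence $\|r-b\|\le32t$. In rows $0$ and $1$ we therefore have $x=tr|r|$, which differs from $tb|b|$ by at most $129t^2$.

Let $M_j$ and $m_j$ be the largest and smallest values of $|x_{p,j}|$ in row $j$. We show that, for $1\le j\le n$, this row has signs $(+,+,-)$ and satisfies $M_j^2/m_j\le20t$. The case $j=1$ follows from the preceding estimates.

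Assume the assertion for $j-1$. Consider the problem on rows $j,\dots,n+1$, with row $j-1$ of $x$ moved to the right-hand side. Its obstacle solution is zero, so (1) bounds $|x|$ on these rows by $tM_{j-1}^2$. Thus
$$|r_{p,j}-x_{p,j-1}|\le7tM_{j-1}^2\le140t^2m_{j-1}.$$
The signs persist, and
$$|x_{p,j}|=t\,x_{p,j-1}^2(1+\epsilon_{p,j})^2,\qquad|\epsilon_{p,j}|\le140t^2.\tag{10}$$
Also $M_j^2/m_j\le2t(M_{j-1}^2/m_{j-1})^2\le20t$, which completes the induction.

Inserting the estimates for rows $0$ and $1$, and $M_2\le16t^3$, into the stencil gives
$$(|r_{1,1}|,|r_{2,1}|,|r_{3,1}|)=(2-19t,\;1-8t,\;2-13t)$$
up to errors of at most $1000t^2$. Put $K=2^n$. Iterating (10), we obtain
$$t|x_{p,n}|=(t\varrho_p)^K,\qquad\varrho_p=|r_{p,1}|\prod_{j=2}^n(1+\epsilon_{p,j})^{2^{1-j}}.$$
The exponents in the product sum to less than one. Hence $(\varrho_1,\varrho_2,\varrho_3)$ is within $1280t^2<t$ of $(2-19t,\,1-8t,\,2-13t)$.

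The three equations in the last row are linear and give $14x_{2,n+1}=x_{1,n}+4x_{2,n}+x_{3,n}$. So $x_{2,n+1}$ has the sign of
$$(\varrho_1/\varrho_3)^K+4(\varrho_2/\varrho_3)^K-1.\tag{11}$$
As $t\to0$, this tends to $4\cdot2^{-K}>0$. On the other hand, $\varrho_1/\varrho_3\le1-2t$ and $\varrho_2/\varrho_3\le1/2$. Thus (11) is at most $4\cdot2^{-K}-2t$, which is negative when $\lambda\le2^{K/2-1}$. □

With $n=8$ there are only $30$ unknowns, yet the component changes side after $\lambda=2^{127}>10^{38}$.

The example also extends to a square. Take $n=57$ and place fifteen copies side by side, each the negated mirror image of the previous one. Separate them by columns with $b=0$ and $[f,g]=[-1,1]$. The reflected solution, with zeros in these columns, solves the enlarged problem. This is the $59\times59$ interior grid of Example 3 in [18], with different data and the stencil left unscaled. On it, a component changes side after $\lambda=2^{2^{56}-1}$.

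## 6. Conclusions.

For rational powers and integer data satisfying (A), every component of the penalized solution is eventually monotone. The linear penalty reaches this regime at a parameter of polynomial bit length, and its direction can be found in polynomial time. For every other rational power, the parameter may need exponentially many bits, and finding the direction is Turing equivalent to PosSLP. The lower bounds and the algorithm also hold for irrational powers, but we have not proved the upper bounds of Theorems 3.1 and 4.3 in that case.
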